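# An Iteration for the Generalized Inverse That Converges from Every Initial Matrix at a Rate Independent of the Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

Xia, Chen and Shan gave an iteration for the Moore–Penrose inverse that converges from every initial point, but it can need κ⁴ ln(1/ε) steps to reach accuracy ε at condition number κ. Newton-type iterations are fast, but only from special initial points. We remove this trade-off in exact arithmetic. One inverse-free step of five matrix products takes any iterate whose residual in the first Penrose equation has spectral norm at most δ to one whose residual is at most δ/3. This gives a method for the Moore–Penrose inverse that converges at rate 1/3 for every real matrix and every initial point. An accelerated scheme uses 18 products and six spectral norm estimates per step and retains only the current iterate. It converges to the Moore–Penrose inverse from every initial matrix, and becomes quadratic after a number of steps logarithmic in a normalized size of the initial residuals. No rank assumption is needed.

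**Keywords:** Generalized inverse, iterative method, global convergence, quadratic convergence, condition number

## I. INTRODUCTION

The Moore–Penrose inverse $A^+$ gives the minimum-norm solutions of least-squares problems, and is therefore a basic tool in regression, signal processing and control [2]. An iteration for $A^+$ should accept whatever approximation is at hand and improve it quickly. Existing iterations fall into two groups, according to which of these aims they meet. Throughout, $\|\cdot\|$ is the spectral norm and $\kappa=\|A\|\|A^+\|$.

The first group consists of gradient-type methods. Xia, Chen and Shan [1] iterate on the multiplier of a KKT system and prove convergence from every initial point. They give no rate, and Example 1 shows that both of their algorithms can need $\kappa^4\ln(1/\epsilon)$ steps. The randomized methods of Gower and Richtárik [3] converge linearly, at a rate that depends on the spectrum. Conjugate gradients on the normal equations [4] need $O(\kappa\log(1/\epsilon))$ steps. For a single linear system of large dimension, no matrix–vector method improves this order [5].

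The second group consists of Newton's iteration [6] and its descendants. These include Chebyshev scaling [7], stabilized hyperpower methods [8], radix kernels [9] and variable coefficients [10]. Started at a suitable multiple of $A^T$, Newton's iteration needs only $O(\log\kappa+\log\log(1/\epsilon))$ steps. However, an update of the form $X\mapsto Xp(AX)$ cannot enlarge the range of $X$. It therefore cannot converge from every initial matrix, and it can fail even from the generalized inverse of a nearby matrix.

In this paper we meet both aims, using the step

$$X\ \longmapsto\ X+\frac{4}{3\delta^2}(I-XA)(A-AXA)^T(I-AX),\qquad \delta\ge\|A-AXA\|.$$

Theorem 1 shows that the new residual is at most $\delta/3$ for all $A$ and $X$. It strengthens the main theorem of [1] from convergence to convergence at a universal rate. Theorem 2 adds a correction, based on spectral norm estimates, that makes $A^+$ attract the whole matrix space with quadratic order. As a consequence, $A^+$ can be updated after any perturbation, including a change of rank, in a number of steps governed by the relative size of the perturbation. We know of no earlier inverse-free iteration with either guarantee.

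The step combines two classical ideas. One is the identity behind McCoy's lemma on regular rings [11], which is also related to Wedderburn's rank reduction [12]. The other is Chebyshev scaling, used for inversion by Pan and Schreiber [7] and applied here to a cubic of the kind used in orthogonalization [13].

All results are in exact arithmetic and use dense matrix products. We do not improve the order of Newton's cost from its standard starting point. The gain is that logarithmic step counts hold from every starting point, and are smaller when that point is good.

Section II collects the formulations we need. Section III presents the basic method and Section IV its acceleration. Section V gives examples, and Section VI concludes.

## II. FORMULATIONS

Let $A\in\mathbb R^{m\times n}$ be nonzero. Then $A^+$ is the unique $X\in\mathbb R^{n\times m}$ with

$$AXA=A,\qquad XAX=X,\qquad (AX)^T=AX,\qquad (XA)^T=XA.\tag{1}$$

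A solution of the first equation alone is called an inner inverse.

In [1] the unknown is written as $X=A^TAY$, with $Y$ free. We use the two-sided form $X=A^TYA^T$. The matrices of this form make up the space

$$\mathcal S=\{X:\ X=A^+AXAA^+\},$$

which contains $A^+$. For $X\in\mathcal S$,

$$X-A^+=-A^+(A-AXA)A^+.\tag{2}$$

If $B=A^TAA^T$ and $X=A^TYA^T$, then $BYB=A^TAXAA^T$, and so

$$X-A^+=-(A^TA)^+(B-BYB)(AA^T)^+.\tag{3}$$

In particular, $A^+=A^TYA^T$ for every inner inverse $Y$ of $B$. This is Zlobec's formula [14].

It therefore suffices to compute an inner inverse of an arbitrary real matrix $B$. Define the residuals

$$R(Y)=I-BY,\qquad L(Y)=I-YB,\qquad D(Y)=B-BYB.$$

They satisfy $BL=RB=D$. Hence, for any $W$, the matrix $Y'=Y+LWR$ has residuals

$$R'=(I-DW)R,\qquad L'=L(I-WD),\qquad D'=D-DWD.\tag{4}$$

This is the computation underlying McCoy's lemma. Its use for us is that $D'$ depends only on $D$ and $W$, so the conditioning of $B$ has dropped out.

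Finally, fix $c\in[1,1.1]$. A *norm estimate* for a matrix $Z$ is a number $\nu(Z)$ with

$$\|Z\|\le\nu(Z)\le c\|Z\|.\tag{5}$$

If the dimensions of $Z$ are at most $N$, then $\big(\operatorname{tr}(Z^TZ)^{2^q}\big)^{1/2^{q+1}}$ lies between $\|Z\|$ and $N^{1/2^{q+1}}\|Z\|$. Repeated squaring thus gives (5) with $c=1.1$ deterministically, in $O(\log\log(N+2))$ products. A randomized alternative uses only logarithmically many matrix–vector products [16].

## III. PROPOSED ITERATIVE METHOD

We choose $W$ in (4) to be a multiple of $D^T$.

**Iterative algorithm.** Given $B$ and any initial matrix $Y_0$ of the size of $B^T$, do the following for $k=0,1,\dots$

(i) Compute $R_k=I-BY_k$, $L_k=I-Y_kB$ and $D_k=R_kB$.

(ii) Choose $\delta_k$ by one of the two rules below, using the same rule throughout:

$$\text{(S)}\quad\delta_k=\nu(D_k),\qquad\qquad\text{(F)}\quad\delta_k=3^{-k}\|D_0\|_F.$$

(iii) Put $h_k=4/(3\delta_k^2)$, or $h_k=0$ if $D_k=0$, and compute

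$$Y_{k+1}=Y_k+h_kL_kD_k^TR_k.\tag{6}$$

Apart from the choice of $\delta_k$, a step costs five matrix products. Under rule (S) the step is determined by the current iterate, as in [1]. Rule (F) needs no norm estimates and uses only rational operations.

To compare (6) with conventional algorithms, let $A=\operatorname{diag}(1,\sigma)$ with $\sigma=1/\kappa$, and let $X=\operatorname{diag}(1,x/\sigma)$. The solution is $x=1$. The usual iterations preserve this form and act as $x\mapsto g(x,\sigma^2)$:

| Method | $g(x,\sigma^2)$ |
|---|---|
| Hyperpower method of order $p$ | $1-(1-x)^p$ |
| Gradient method with step $h$ | $x+h\sigma^2(1-x)$ |
| Both algorithms of [1] | $x+\sigma^4(1-x)/(1+\sigma^4)$ |

No smooth modification of these maps can be both globally convergent and logarithmically fast.

**Proposition 1.** *Suppose that $g$ is $C^2$ near $(0,0)$ and $g(0,0)=0$. Then either the iteration has a fixed point other than $A^{-1}$ for all small $\sigma$, or it needs $\Omega(\kappa)$ steps to halve the error from $x=0$.*

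**Proof.** If $\partial_xg(0,0)\ne1$, the implicit function theorem gives a fixed point $x(\sigma)$ tending to $0$ with $\sigma$. Otherwise $|g(x,\sigma^2)|\le|x|+C(x^2+\sigma^2)$ near the origin, for some $C>0$. While $|x|\le\sigma$, each step increases $|x|$ by at most $2C\sigma^2$. Leaving this interval takes at least $1/(2C\sigma)$ steps. ∎

The step (6) escapes Proposition 1 because $h_k$ is unbounded as the residual becomes small.

**Theorem 1.** *Let $B$ be any real matrix and $Y_0$ any initial matrix.*

*(i) For every $k$,*

$$\|D_{k+1}\|\le\frac c3\|D_k\|\quad\text{under (S)},\qquad\quad \|D_k\|\le3^{-k}\|D_0\|_F\quad\text{under (F)}.$$

*The spectral and Frobenius norms of $R_k$ and $L_k$ never increase.*

*(ii) The sequence $Y_k$ converges to the inner inverse $Y^*=Y_0+L_0D_0^+R_0$ of $B$, and*

$$Y_k-Y^*=-L_0D_0^+D_kD_0^+R_0.\tag{7}$$

*(iii) If $B=A^TAA^T$, then $A^+=A^TY^*A^T$ and*

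$$\|A^TY_kA^T-A^+\|\le\|A^+\|^4\|D_k\|.$$

*(iv) If $B=A$ and $Y_0\in\mathcal S$, then $Y^*=A^+$ and $\|Y_k-A^+\|\le\|A^+\|^2\|D_k\|$. For nonsingular $A$ this covers every $Y_0$.*

**Proof.** (i) Suppose that $D_k\ne0$ and $\delta_k\ge\|D_k\|$. By (4),

$$\begin{gathered}R_{k+1}=(I-h_kD_kD_k^T)R_k,\qquad L_{k+1}=L_k(I-h_kD_k^TD_k),\\ D_{k+1}=D_k-h_kD_kD_k^TD_k.\end{gathered}\tag{8}$$

Write a singular value of $D_k$ as $\delta_k\sin\phi$. The corresponding singular value of $D_{k+1}$ is

$$\frac{\delta_k}{3}\,\big|3\sin\phi-4\sin^3\phi\big|=\frac{\delta_k}{3}\,|\sin3\phi|.$$

Therefore

$$\|D_{k+1}\|\le\delta_k/3.\tag{9}$$

This also holds when $D_k=0$. Under (S), the stated bound follows from (5). Under (F), induction with (9) gives $\|D_k\|\le\delta_k$ for all $k$. The two factors in parentheses in (8) are symmetric with eigenvalues in $[-1/3,1]$, which proves the monotonicity.

(ii) By (8) and induction, there are scalar polynomials $p_k$ with

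$$D_k=p_k(D_0D_0^T)D_0,\qquad R_k=p_k(D_0D_0^T)R_0,\qquad L_k=L_0\,p_k(D_0^TD_0).$$

They are given by $p_0=1$ and $p_{k+1}(t)=p_k(t)\big(1-h_ktp_k(t)^2\big)$. Summing (6), we obtain

$$Y_k=Y_0+L_0Z_kR_0,\qquad Z_k=D_0^T\sum_{j<k}h_j\,p_j(D_0D_0^T)^3.$$

Now apply (4) at $Y_0$ with $W=Z_k$. It gives $D_k=D_0-D_0Z_kD_0$. Since $D_0^+D_0Z_kD_0D_0^+=Z_k$, it follows that

$$D_0^+D_kD_0^+=D_0^+-Z_k.$$

This proves (7). By (i), $Y_k\to Y^*$ and $D(Y^*)=0$.

(iii) This follows from (3).

(iv) Suppose that $Y_k\in\mathcal S$. Since $D_k=A(A^+-Y_k)A$, we have $D_k^T\in\mathcal S$. The space $\mathcal S$ is closed under $(X,X')\mapsto XAX'$, so it contains $(I-Y_kA)D_k^T(I-AY_k)$. Thus all iterates lie in $\mathcal S$, and (2) applies. ∎

**Remark 1.** With the exact norm and the step $h_k=1/\|D_k\|^2$, the same proof gives the contraction factor $2/(3\sqrt3)<0.385$. This step also annihilates the largest singular value of $D_k$. The iteration then reaches $Y^*$ exactly, in at most $\operatorname{rank}D_0$ steps.

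**Remark 2.** Let $G$ satisfy $\operatorname{rank}(GAG)=\operatorname{rank}G$. For any inner inverse $Y$ of $GAG$, the matrix $GYG$ is the solution of $XAX=X$ with the range and null space of $G$ [2, Chapter 2]. Taking $B=GAG$, Theorem 1 computes every such outer inverse at the same rate, from every initial point. This includes the Drazin and weighted Moore–Penrose inverses. No condition on the spectrum of $AG$ is needed.

A standard Chebyshev alternation argument shows how close Theorem 1 is to optimal.

**Proposition 2.** *Let $p\ge3$ be odd and $A=\operatorname{diag}(\cos(j\pi/p))_{j=0}^{p}$. If $X$ is a polynomial in $A$ of degree at most $p-2$, then $\|A-AXA\|\ge\|A\|/p$.*

**Proof.** We have $A-AXA=f(A)$, where $\deg f\le p$ and $f'(0)=1$. Suppose that $|f|<1/p$ at the $p+1$ eigenvalues. They are symmetric about $0$, so the odd part $f_1$ of $f$ obeys the same bound.

The odd polynomial $\tau(x)=\sin(p\arcsin x)/p$ has degree $p$ and takes the values $\pm1/p$ alternately at these points. Hence $\tau-f_1$ is nonzero and has a root in each of the $p$ gaps between them. The central gap contains $0$, which is a root of multiplicity at least three. This gives $p+2$ roots, a contradiction. ∎

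With $p=3$, no step that sends $X=0$ to a multiple of $A^T$ can guarantee a factor below $1/3$. More generally, $q\ge1$ products and arbitrary linear combinations of $I$ and $A$ produce degree at most $2^q$, so we may take $p=2^q+3$. In this model, reducing the residual by a factor $\epsilon$ needs $\Omega(\log(1/\epsilon))$ products in the worst case over all dimensions.

## IV. ACCELERATION SCHEME

The rate in Theorem 1 is linear. Moreover, when $B=A$ and the initial matrix lies outside $\mathcal S$, the limit may be an inner inverse other than $A^+$. We now remove both limitations. In this section $B=A$, and we iterate directly on $X$.

**Improved iterative algorithm.** Given any $X_0\in\mathbb R^{n\times m}$, do the following for $k=0,1,\dots$

(i) Put $\delta=\nu(D(X_k))$. Let $U$ be the result of the step (6) from $X_k$ with this $\delta$.

(ii) Compute

$$a=\max\big\{\nu\big(AU-(AU)^T\big),\ \nu\big(UA-(UA)^T\big)\big\},\qquad w=\frac1{1+a^2}.$$

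(iii) Compute $V=2U-UAU$, $M=AV$, $N=VA$ and

$$T=\big[I+w(I-N)N^T\big]\,VAV\,\big[I+wM^T(I-M)\big].\tag{10}$$

(iv) Put $X_{k+1}=T$ if

$$\nu(D(T))\le\delta/3\quad\text{and}\quad\max\{\nu(R(T)),\nu(L(T))\}\le\max\{25,\ 0.45a\}.\tag{11}$$

Otherwise put $X_{k+1}=U$.

A step costs at most 18 products and six norm estimates. It uses no inversion and no knowledge of the rank, and it passes only $X_{k+1}$ to the next step.

The middle factor $VAV$ in (10) is the stabilizing device of [7], [8]. The outer factors reduce the asymmetry in the last two equations of (1). Their arrangement is modeled on Urquhart's formula [15], which expresses $A^+$ as $X'AX''$ for inner inverses with $X'A$ and $AX''$ symmetric.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $A\ne0$ have any size and rank, let $X_0$ be arbitrary, and put*

$$\Lambda=2+\|A^+\|\,\|A-AX_0A\|+\|AX_0\|+\|X_0A\|,\qquad \varepsilon_k=\frac{\|X_k-A^+\|}{\|A^+\|}.$$

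*The improved algorithm, with any norm estimates obeying (5), satisfies:*

*(i) $\|A-AX_{k+1}A\|\le(c/3)\|A-AX_kA\|$ for every $k$.*

*(ii) There is $k_0\le C\log\Lambda$ such that $\varepsilon_k\le2^{-2^{k-k_0}}$ for all $k\ge k_0$.*

*(iii) If $\varepsilon_k\le1/(C\kappa^2)$, then $\varepsilon_{k+1}\le C\kappa^4\varepsilon_k^2$.*

Since $\Lambda\le3\kappa(1+\|A\|\|X_0\|)$, the step count is at worst logarithmic in $\kappa$ and in the size of $X_0$. For a good initial matrix, $\Lambda$ can be far smaller than $\kappa$.

**Proof.** Part (i) follows from (9) and the first test in (11).

The algorithm respects the scaling $(A,X)\mapsto(tA,X/t)$, with the estimates of $\|D\|$ scaled by $t$. We may therefore assume $\|A^+\|=1$. In singular vector coordinates, $A=\operatorname{diag}(\Sigma,0)$ with $\|\Sigma^{-1}\|=1$. Every $X$ can be written as

$$X=\begin{pmatrix}\Sigma^{-1}-\Sigma^{-1}F\Sigma^{-1}&\Sigma^{-1}K\\ J\Sigma^{-1}&*\end{pmatrix},$$

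where some blocks may be empty. Then $D(X)=\operatorname{diag}(F,0)$ and

$$R(X)=\begin{pmatrix}F\Sigma^{-1}&-K\\0&I\end{pmatrix},\qquad L(X)=\begin{pmatrix}\Sigma^{-1}F&0\\-J&I\end{pmatrix}.\tag{12}$$

Call $(F,K,J)$ the *data* of $X$, and define

$$d(X)=\|F\|,\qquad b(X)=\max\{\|K\|,\|J\|\},\qquad e(X)=\max\{d(X),b(X)\}.$$

*Step 1: bounds valid at all times.* Let $\rho(X)=\max\{\|R(X)\|,\|L(X)\|\}$. By (8), (9) and (12),

$$d(U)\le\frac\delta3\le\frac c3\,d(X_k),\qquad b(U)\le b(X_k),\qquad\rho(U)\le\rho(X_k).\tag{13}$$

We have $AU-(AU)^T=R(U)^T-R(U)$, and similarly for $UA$. Thus $a\le2.2\rho(U)$, and an accepted $T$ has $\rho(T)\le\max\{25,\rho(U)\}$. Since $b\le\rho$ and $\rho(X_0)\le\Lambda$, we obtain for all $k$

$$b(X_k)\le25+\Lambda,\qquad d(X_k)\le(c/3)^k\Lambda.\tag{14}$$

In Steps 2 to 4, $(F,K,J)$ are the data of $U$, and $d,b,e$ are evaluated at $U$. From (5) and (12),

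$$b\le a\le1.1(b+2d).\tag{15}$$

*Step 2: the correction at an exact inner inverse.* Let $\bar V$ be any matrix with data $(0,K,J)$. Let $\bar T$ be given by (10) with $\bar V$ in place of $V$ and the same $w$. Block multiplication gives

$$\bar T=\begin{pmatrix}I\\J'\end{pmatrix}\Sigma^{-1}\begin{pmatrix}I&K'\end{pmatrix},\qquad K'=\frac{a^2K-KK^TK}{1+a^2},\qquad J'=\frac{a^2J-JJ^TJ}{1+a^2}.\tag{16}$$

The singular values of $K$ and $J$ lie in $[0,a]$. On this interval, $0\le s(a^2-s^2)\le2a^3/(3\sqrt3)$. Therefore

$$\max\{\|K'\|,\|J'\|\}\le0.385\min\{a,a^3\}.\tag{17}$$

*Step 3: comparison of $T$ with $\bar T$.* For an arbitrary $V$, write $D=D(V)$ and

$$\begin{aligned}M_w&=M+wMM^T(I-M),&\qquad N_w&=N+w(I-N)N^TN,\\ D_1&=D(I-wN^TN),&\qquad D_2&=(I-wMM^T)D.\end{aligned}$$

We have $VAV=NA^+M$, $AN_w=A-D_1$ and $M_wA=A-D_2$. It follows that

$$\begin{aligned}T&=N_wA^+M_w,&\qquad D(T)&=D_1+D_2-D_1A^+D_2,\\ AT&=M_w-D_1A^+M_w,&\qquad TA&=N_w-N_wA^+D_2.\end{aligned}\tag{18}$$

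The right sides are fixed polynomials in $w,A^+,M,N,D$ and their transposes. They contain no separate factor $A$, so $\kappa$ will not enter the estimates.

For $V=2U-UAU$ we have $R(V)=R(U)^2$ and $L(V)=L(U)^2$. By (12), the data of $V$ are

$$\big(F\Sigma^{-1}F,\ \ K+F\Sigma^{-1}K,\ \ J+J\Sigma^{-1}F\big).$$

Suppose that $d\le1$. The matrices $M,N,D$ belonging to $V$ and to $\bar V$ then have norms at most $2+2b$. Corresponding matrices differ in norm by at most $d^2+db\le2de$. Also $\|D(V)\|\le d^2$, $0<w\le1$ and $\|A^+\|=1$.

Replace the factors in each monomial of $T$, $AT$ and $TA$ in (18) one at a time, and bound $D(T)$ directly. This gives an absolute constant $C_1\ge1$ such that, with $\xi=C_1(1+b)^{C_1}d$,

$$\max\{\|T-\bar T\|,\ \|AT-A\bar T\|,\ \|TA-\bar TA\|\}\le\xi e,\qquad d(T)\le\xi d.\tag{19}$$

*Step 4: acceptance and contraction.* Suppose that $\xi\le10^{-3}$, which implies $d\le1$. Then $\nu(D(T))\le1.1\xi d\le\delta/3$, so the first test in (11) holds.

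By (15), $e\le1+a$. Using (12), (17) and (19), both $\nu(R(T))$ and $\nu(L(T))$ are at most

$$1.1\big(1+0.385a+10^{-3}(1+a)\big)\le1.2+0.425a.$$

This is at most $25$ if $a\le48$, and at most $0.45a$ if $a\ge48$. Hence $X_{k+1}=T$.

The last two data of $T$ are blocks of $AT$ and $TA$. Thus (15), (17), (19) and then (13) give

$$b(T)\le0.4235(b+2d)+10^{-3}e\le\tfrac34\,e(X_k).$$

Together with $d(T)\le10^{-3}d$, this proves

$$e(X_{k+1})\le\tfrac34\,e(X_k).\tag{20}$$

*Step 5: the quadratic phase.* By (13), there is an absolute $c_0\in(0,1)$ such that $e(X_k)\le c_0$ implies $\xi\le10^{-3}$. In that case $X_{k+1}=T$, $\xi\le C_12^{C_1}e(X_k)$ and $a\le3.3e(X_k)$. By (16) and (17), $\|\bar T-A^+\|\le2a^3+a^6$. With (17) and (19), we obtain an absolute $C_2\ge1$ such that

$$\max\{e(X_{k+1}),\ \|X_{k+1}-A^+\|\}\le C_2\,e(X_k)^2\qquad\text{whenever }e(X_k)\le c_0.\tag{21}$$

If $E=X-A^+$ has blocks $E_{ij}$, then $F=-\Sigma E_{11}\Sigma$, $K=\Sigma E_{12}$ and $J=E_{21}\Sigma$. Hence $e(X_k)\le\kappa^2\varepsilon_k$, and (21) proves (iii).

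*Step 6: counting the steps.* By (13) and (14), $\xi\le10^{-3}$ at every step from some $k_1=O(\log\Lambda)$ on. Also $e(X_{k_1})\le25+\Lambda$. By (20), there is $k_2=O(\log\Lambda)$ with

$$e(X_{k_2})\le\min\{c_0,\ 1/(2C_2)\}.$$

Induction with (21) gives $C_2e(X_{k_2+j})\le2^{-2^j}$ and $\varepsilon_{k_2+j+1}\le2^{-2^{j+1}}$ for all $j\ge0$. Taking $k_0=k_2+1$ proves (ii). ∎

The dependence on $\Lambda$ gives a bound that discarding $X_0$ and restarting Newton's iteration does not provide.

**Corollary 1.** *Let $A=\tilde A+\Delta\ne0$, with no relation assumed between the ranks of $A$ and $\tilde A$. Put $z=\|\Delta\|\max\{\|A^+\|,\|\tilde A^+\|\}$. Started at $X_0=\tilde A^+$, the improved algorithm reaches relative error $\epsilon\in(0,1/2]$ in*

$$O(\log(2+z))+\log_2\log_2(1/\epsilon)$$

*steps, with an absolute implied constant.*

**Proof.** We have

$$A-AX_0A=\Delta(I-X_0\tilde A)-\tilde AX_0\Delta-\Delta X_0\Delta.$$

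Since $X_0\tilde A$ and $\tilde AX_0$ are orthogonal projectors, $\|A^+\|\|A-AX_0A\|\le z(2+z)$. Both $\|AX_0\|$ and $\|X_0A\|$ are at most $1+z$. Thus $\Lambda\le(2+z)^2$, and Theorem 2(ii) applies. ∎

**Remark 3.** When both null spaces of $A$ are nontrivial, Newton's iteration doubles an error in the block $E_{22}$ at each step [17]. Theorem 2(iii) holds in a full neighborhood of $A^+$, so sufficiently small errors introduced between steps do not accumulate. We do not analyze rounding errors within a step.

## V. ILLUSTRATIVE EXAMPLES

The counts for the new methods below are derived from the theorems and are not the results of simulations.

**Example 1.** Let $A=\operatorname{diag}(1,\sigma)$ with $\sigma=1/\kappa$, and start from the truncated inverse $X_0=\operatorname{diag}(1,0)$. Every hyperpower method stays at $X_0$.

In the basic algorithm of [1], the second column has weight $1+\sigma^4$ and step size $(1+\sigma^4)^{-2}$. The accelerated algorithm of [1] uses the weight $(1+\sigma^4)^{-1}$. Both therefore divide the error by $1+\sigma^4$ per step, and need at least $\kappa^4\ln(1/\epsilon)$ steps.

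Iteration (6) with $B=A$ and rule (F) multiplies the error by exactly $-1/3$. For $\kappa=10^4$ and $\epsilon=10^{-8}$ the counts are as follows.

| Method | Steps |
|---|---|
| Hyperpower methods | no convergence |
| Both algorithms of [1] | more than $10^{17}$ |
| Iteration (6) | 17 |

**Example 2.** The $6\times4$ matrix in Example 1 of [1] has rank two, with singular values $\sqrt{34}$ and $\sqrt6$. Take $B=A$, $Y_0=0$ and rule (F). By (2), the error has rank at most two, so Theorem 1 gives

$$\|Y_k-A^+\|_F\le\frac{\sqrt2\,\sqrt{40}}{6}\,3^{-k}.$$

An error of $10^{-8}$ is guaranteed after 18 steps. For this accuracy, [1] reports 2500 steps of its inverse-free algorithm, and five steps of its accelerated algorithm, which first inverts a matrix.

**Example 3.** Let $\tilde A$ be rank-deficient with all nonzero singular values in $[1,2]$. Let a perturbation of norm $\eta\le1/2$ raise its rank, and suppose that the nonzero singular values of the resulting $A$ are at least $\eta/10$. Then $\kappa$ has order $1/\eta$.

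No iteration $X\mapsto Xp(AX)$ can reach $A^+$ from $\tilde A^+$. Newton's iteration restarted at $A^T/\|A\|^2$ needs on the order of $\log(1/\eta)$ steps. In Corollary 1 we have $z\le10$, so the improved algorithm needs $\log_2\log_2(1/\epsilon)+O(1)$ steps, uniformly in $\eta$.

## VI. CONCLUSION

Convergence from every initial point does not require a rate that deteriorates with the condition number. A five-product step divides an upper bound on the first Penrose residual by three, for every matrix and every iterate. With an added correction and spectral norm estimates, the Moore–Penrose inverse attracts all initial matrices and the convergence becomes quadratic after a logarithmic number of steps. A floating-point analysis and a cheaper form of the accelerated step remain open.

## References

1. Y. Xia, T. Chen, J. Shan, A novel iterative method for computing generalized inverse, *Neural Computation* 26(2), 2014.
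2. A. Ben-Israel, T. N. E. Greville, *Generalized Inverses: Theory and Applications*, 2nd ed., Springer, 2003.
3. R. M. Gower, P. Richtárik, Linearly convergent randomized iterative methods for computing the pseudoinverse, arXiv:1612.06255.
4. W. J. Kammerer, M. Z. Nashed, On the convergence of the conjugate gradient method for singular linear operator equations, *SIAM J. Numer. Anal.* 9, 1972.
5. M. Dereziński, E. N. Epperly, R. A. Meyer, The matrix-vector complexity of $Ax=b$, arXiv:2602.04842.
6. A. Ben-Israel, D. Cohen, On iterative computation of generalized inverses and associated projections, *SIAM J. Numer. Anal.* 3, 1966.
7. V. Pan, R. Schreiber, An improved Newton iteration for the generalized inverse of a matrix, with applications, *SIAM J. Sci. Stat. Comput.* 12, 1991.
8. V. Y. Pan, F. Soleymani, L. Zhao, Highly efficient computation of generalized inverse of a matrix, arXiv:1604.07893.
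9. P. Sao, Fast evaluation of truncated Neumann series by low-product radix kernels, arXiv:2602.11843.
10. M. Krstić, M. D. Petković, K. Rajković, M. Kostadinov, Algorithm with variable coefficients for computing matrix inverses, arXiv:2603.08196.
11. B. Brown, N. H. McCoy, The maximal regular ideal of a ring, *Proc. Amer. Math. Soc.* 1, 1950.
12. M. T. Chu, R. E. Funderlic, G. H. Golub, A rank-one reduction formula and its applications to matrix factorizations, *SIAM Review* 37, 1995.
13. Å. Björck, C. Bowie, An iterative algorithm for computing the best estimate of an orthogonal matrix, *SIAM J. Numer. Anal.* 8, 1971.
14. S. Zlobec, An explicit form of the Moore–Penrose inverse of an arbitrary complex matrix, *SIAM Review* 12, 1970.
15. N. S. Urquhart, Computation of generalized inverse matrices which satisfy specified conditions, *SIAM Review* 10, 1968.
16. J. Kuczyński, H. Woźniakowski, Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start, *SIAM J. Matrix Anal. Appl.* 13, 1992.
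17. T. Söderström, G. W. Stewart, On the numerical properties of an iterative method for computing the Moore–Penrose generalized inverse, *SIAM J. Numer. Anal.* 11, 1974.
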